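\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\1}{{\bf 1}}
\newcommand{\ep}{\epsilon}
\newcommand{\A}{{\mathcal A}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\Y}{{\mathcal Y}}

\begin{document}

\title{How Information Decays on the Torn-Paper Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a length-$n$ string that keeps tearing as it ages and is read as an unordered set of fragments, without noise or loss.
Its bonds break independently, at rates of order $1/\log n$ that may depend on the two adjacent symbols.
We determine, to first order in $n$, all curves of information against age that an encoder can produce: they are those of concatenations of nested random codes.
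As a consequence, the capacity at age $t$ is $\max h e^{-ta/h}$, where $h$ and $a$ are the entropy rate and mean fragility of a stationary Markov chain.
Moreover, time sharing is optimal for any number of messages with different lifetimes.
It remains optimal if the messages must later become secret, in the weak sense and in the order of their lifetimes.
For binary strings with equally fragile bonds, the curves of randomized encoders are exactly those of an erasure channel with erasure probability $1-e^{-t}$.
\end{abstract}

\section{Introduction}

Suppose that a message is kept on a strip of paper that continues to tear as it gets older, and that whoever opens the archive finds the pieces in no particular order.
A snapshot of this process is the torn-paper channel of Shomorony and Vahid \cite{SV20,SV21}.
If each bond of a length-$n$ binary string has broken with probability about $t/\log n$, the capacity is $e^{-t}$.
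Independent tears accumulate, so $t$ can be read as an \emph{age}, and a single encoder meets all of these channels in turn.
It therefore has a whole curve $t \mapsto I(W;\Y_t)/n$, where $W$ is the message and $\Y_t$ is the set of fragments at age $t$.
We ask which curves are possible.

The question arises in DNA-based storage, where the writer rarely knows when the data will be read.
One may want a summary to outlive the details, or a record to become unreadable after some time.
The writer may also influence the decay itself, since DNA breaks preferentially next to certain bases, both as it ages \cite{Briggs} and under sonication \cite{Poptsova}.

The capacity formula of \cite{SV20} has been extended to general fragment lengths and lost pieces \cite{RVS}, and to substitution noise \cite{RVS,LRnoisy}.
Structured codes achieving $e^{-t}$ are now known \cite{LRcodes,XW}, and worst-case tearing is studied in \cite{BMYY}.
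The capacity results for random tearing all concern one reader and tears that are independent of the codeword.
To our knowledge, neither readers of different ages nor symbol-dependent tearing rates have been treated.

A natural point of comparison is a memory in which each bit survives until age $t$ with probability $e^{-t}$.
Erasures leave little room for design.
Messages of different priorities do no better than to split the memory \cite{PET}, and optimal schemes for the gradual release of a secret are combinations of ramp schemes \cite{FHKP}.
Torn paper appears to offer much more.
Data can be stored in the order of long blocks as well as in their contents, and one message can serve as an address for another.
The encoder can even choose the speed of decay, because a string with $h<1$ bits of entropy per symbol gives the curve $he^{-t/h}$.

We show that the choice of speed is the only extra freedom.
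To first order, every encoder ages like a concatenation of random codes, each with its own entropy $h$ and mean fragility $a$.
This determines the capacity under symbol-dependent tearing, the capacity region for any number of readers of different ages, and the weak-secrecy capacity against a late reader.
For the channel of \cite{SV20}, it shows that the resemblance to an erasure channel goes well beyond the value $e^{-t}$: when encoders may randomize, the two channels have the same set of information curves.

\section{Problem Setting}
\label{sec:setting}

Let $\A$ be a finite alphabet with $|\A|\geq 2$, and let $f:\A^2\to[0,1]$ be a \emph{fragility} function.
The bound $f\leq 1$ only fixes the unit of time.
Given the input $X^n\in\A^n$, the bonds have independent exponential lifetimes, and the bond between $X_i$ and $X_{i+1}$ is intact at age $t\geq0$ with probability
\begin{align*}
\exp\left(-t f(X_i,X_{i+1})/\log n\right).
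\end{align*}
The output $\Y_t$ is the multiset of strings obtained by cutting $X^n$ at the broken bonds.
We call the case $\A=\{0,1\}$, $f\equiv1$ the \emph{standard channel}.
It is the channel of \cite{SV20} with $\alpha=t$.

An \emph{encoder} with $J\geq0$ messages specifies, for each $n$, an arbitrary joint distribution of finite-valued random variables $(W_1,\dots,W_J,X^n)$.
In particular, it may randomize.
The tears depend on the messages only through $X^n$.
We write $W^j=(W_1,\dots,W_j)$, with $W^0$ empty.

\begin{definition}
Functions $F_1,\dots,F_J$ are \emph{attainable information curves} if, for some encoder and along some sequence of block lengths,
\begin{align*}
\tfrac1n I(W_j;\Y_t\,|\,W^{j-1})\to F_j(t)\qquad\text{for all } t\geq0 \text{ and } 1\leq j\leq J.
\end{align*}
\end{definition}

These curves are differences of the entropies $H(\Y_t|W^j)/n$, and we will characterize the entropies themselves.
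We also consider an operational problem, in which message $j$ has a \emph{lifetime} $t_j$ and an \emph{expiry age} $s_j$, where $0\leq t_j<s_j\leq\infty$.

\begin{definition}\label{def:region}
The rates $(R_1,\dots,R_J)$ are achievable if there is an encoder with independent uniform messages such that, for each $j$, $H(W_j)/n\to R_j$, the message $W_j$ can be decoded from $\Y_{t_j}$ with vanishing error probability, and, if $s_j<\infty$,
\begin{align}
I\left(W_j;\Y_{s_j}\,\middle|\,(W_i)_{i\neq j}\right)=o(n).
\label{eq:secrecy}
\end{align}
The capacity region is the closure of the set of achievable rates.
\end{definition}

Setting $s_j=\infty$ removes the secrecy requirement on $W_j$.

\vspace{2mm}
\noindent{\bf Notation:}
Logarithms and entropies are in base $2$, $h_2$ is the binary entropy function, $\bar h=\log|\A|$, and $x^+=\max\{x,0\}$.
The symbol $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.
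In the converse, the constants in $O(\cdot)$ depend only on $|\A|$.

We often compare two random variables through $\delta(A,B)=H(A|B)+H(B|A)$.
This distance obeys the triangle inequality, and $|H(A|U)-H(B|U)|\leq\delta(A,B)$ for every $U$.
We bound $H(A|B)$ by the expected length of a prefix-free description of $A$ given $B$.
For instance, adding or removing one cut in a multiset of fragments takes $O(\log n)$ bits, since it suffices to name a fragment and a position, or an ordered pair of fragments.
On average at most $|t-s|n/\log n$ bonds break between ages $s$ and $t$, so
\begin{align}
\delta(\Y_s,\Y_t)\leq O(|t-s|n)+o(n).
\label{eq:lip}
\end{align}
Also, $H(\Y_t|X^n)\leq n h_2(t/\log n)=o(n)$ for large $n$.

\section{Main Results}
\label{sec:main}

Let $\Q$ be the set of distributions on $\A^2$ whose two marginals agree.
For $(X_1,X_2)\sim Q\in\Q$, put $h(Q)=H(X_2|X_1)$ and $f(Q)=E[f(X_1,X_2)]$.
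These are the entropy rate and the mean fragility of the stationary Markov chain defined by $Q$.
Define the compact set
\begin{align*}
\R=\{(h,a): 0\leq h\leq h(Q)\text{ and } a=f(Q)\text{ for some }Q\in\Q\},
\end{align*}
and the functions
\begin{align*}
C_{h,a}(t)=he^{-ta/h},\qquad C_{0,a}(t)=0 .
\end{align*}
Informally, a fragment of a string with entropy $h$ per symbol needs $(\log n)/h$ symbols to be located.
A window of that length is intact with probability about $e^{-ta/h}$.
A random code of rate $\theta$ made of such strings should therefore retain $\min\{\theta,C_{h,a}(t)\}$ bits per symbol.
Our main result is that mixtures of these curves account for all encoders.

\begin{theorem}\label{thm:main}
Call a random vector $(h,a,\theta_0,\dots,\theta_J)$ admissible if $(h,a)\in\R$ and $h\geq\theta_0\geq\dots\geq\theta_J\geq0$ almost surely.
\begin{enumerate}
\item[(a)] For every encoder and every sequence of block lengths, there are a subsequence and an admissible random vector such that
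\begin{align}
\tfrac1n H(\Y_t\,|\,W^j)\to E\left[\min\{\theta_j,C_{h,a}(t)\}\right]
\qquad\text{for all } t\geq0 \text{ and } 0\leq j\leq J.
\label{eq:main}
\end{align}
\item[(b)] For every admissible random vector, some encoder with independent uniform messages satisfies \eqref{eq:main} as $n\to\infty$.
\end{enumerate}
\end{theorem}

One random vector serves all ages and all messages at once, and this is what makes the theorem useful for several readers.
With the convention $C_{h,a}(\infty)=0$, let
\begin{align*}
C(t,s)=\max_{(h,a)\in\R}\left[C_{h,a}(t)-C_{h,a}(s)\right].
\end{align*}

\begin{theorem}\label{thm:region}
If $t_1\geq\dots\geq t_J$ and $s_1\geq\dots\geq s_J$, the capacity region consists of the nonnegative rates satisfying
\begin{align*}
R_j\leq\lambda_j\,C(t_j,s_j),\qquad j=1,\dots,J,
\end{align*}
for some $\lambda_j\geq0$ with $\sum_j\lambda_j\leq1$.
For the standard channel, this is the region
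\begin{align*}
\sum_{j=1}^J\frac{R_j}{e^{-t_j}-e^{-s_j}}\leq1 .
\end{align*}
\end{theorem}

Without secrecy requirements the ordering assumption is only a labeling of the messages, so time sharing is optimal for any set of readers.
With $J=1$ the theorem gives the weak-secrecy capacity $C(t,s)$.
Since $C_{h,a}(t)$ increases with $h$, the case $J=1$, $s_1=\infty$ reads as follows.

\begin{corollary}\label{cor:cap}
The capacity at age $t$ is
$C(t)=\max_{Q\in\Q}\,h(Q)\,e^{-tf(Q)/h(Q)}$.
\end{corollary}

Symbol dependence can change the form of the decay.
Let $\A=\{0,1\}$ and $f(x,y)=x$, so that only a bond following a $1$ can break.
Then $C(t)=\max_{0<q\leq1/2}h_2(q)e^{-tq/h_2(q)}$.
Balanced strings ($q=1/2$) give $e^{-t/2}$.
The ratio $v=h_2(q)/q$ ranges over $[2,\infty)$ and satisfies $2^{-v}\leq q\leq e2^{-v}$.
Hence $C(t)$ is within a factor $e$ of $\max_{v\geq2}v2^{-v}e^{-t/v}$, and
\begin{align*}
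C(t)=\exp\left(-2\sqrt{t\ln2}+O(\log t)\right)\qquad\text{as }t\to\infty.
\end{align*}
One sturdy symbol thus turns exponential decay into stretched-exponential decay.

For the standard channel, the parameter $h$ can be eliminated from the information curves.

\begin{theorem}\label{thm:bec}
On the standard channel, $F_1,\dots,F_J$ are attainable information curves if and only if
\begin{align}
F_j(t)=E\left[\min\{\eta_{j-1},e^{-t}\}-\min\{\eta_j,e^{-t}\}\right]
\label{eq:bec}
\end{align}
for some random variables $1\geq\eta_0\geq\dots\geq\eta_J\geq0$.
The same statement holds when $\Y_t$ is replaced by the output of a binary erasure channel with erasure probability $1-e^{-t}$.
\end{theorem}

These results depend on the encoder's ignorance of the tears, which is irrelevant to the single-reader converse of \cite{SV20}.
Suppose that on the standard channel the encoder knew the tears at ages $t_1>t_2>0$, and call a fragment long if it has more than $\lceil\log n\rceil+1$ symbols.
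In each long fragment of age $t_1$, it could write a $0$, the position of the fragment, and bits of $W_1$.
In each long fragment of age $t_2$ that contains none of these, it could write a $1$, the position, and bits of $W_2$.
All other symbols are set to $0$.
The first reader uses the long fragments and the second uses those that begin with $1$.
This achieves $R_1=e^{-t_1}$ together with some $R_2>0$, which lies outside the region of Theorem~\ref{thm:region}.

Sections~\ref{sec:converse} and~\ref{sec:ach} prove the two parts of Theorem~\ref{thm:main}, and Section~\ref{sec:cons} deduces Theorems~\ref{thm:region} and~\ref{thm:bec}.
All lemmas are proved in Section~\ref{sec:lemmas}.

\section{Converse}
\label{sec:converse}

We will attribute the entropy of an arbitrary input to finitely many \emph{cells}.
A cell records the contents of a family of windows, and a tear inside those windows erases it.
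The main point is a budget: a cell must pay for its entropy in proportion to the length of its windows.
We then differentiate with respect to age.
That step adapts the EXIT-function calculation for erasure channels \cite{AKtB} to overlapping cells, whose erasures are dependent.

Fix an encoder and an integer $L\geq\max\{2,\bar h\}$, and set
\begin{align*}
b=\lfloor(\log n)/L\rfloor,\qquad T=L^2,\qquad N=2^TL^2,\qquad K=\lfloor n/(Tb)\rfloor .
\end{align*}
Split $X^n$ into $K$ \emph{rows}, each made of $T$ \emph{chunks} of $b$ symbols, and a remainder.
For a given row and $u<T$, average $f$ over the $b$ bonds that follow the symbols of chunk $u$.
Let $\phi_u$ be the smallest multiple of $1/T$ strictly above this average, and call $\phi=(\phi_1,\dots,\phi_{T-1})$ the \emph{profile} of the row.
Give each row a uniform \emph{color} in $\{1,\dots,N\}$, independently of everything else.
A \emph{bundle} $\beta$ is a pair consisting of a possible profile and a color, and its rows are those with that profile and color.
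The number of bundles depends only on $L$.

A \emph{joint} is a pair $\gamma=(\beta,u)$ with $u<T$.
It stands for the boundary between chunks $u$ and $u+1$ in all rows of $\beta$, and its rate is $r_\gamma=\phi_u/L>0$.
A \emph{cell} is a pair $c=(\beta,[u,v])$ with $1\leq u\leq v\leq T$.
It contains the $d_c=v-u$ joints $(\beta,u),\dots,(\beta,v-1)$.
Let $Z_c$ be the multiset of the strings occupying chunks $u$ through $v$ in the rows of $\beta$, and write $Z_S=(Z_c)_{c\in S}$.
For $d_c\geq1$, define
\begin{align*}
\rho_c=\sum_{\gamma\in c}r_\gamma,\qquad h_c=L/d_c,\qquad a_c=\rho_ch_c .
\end{align*}
Thus $a_c$ is the average of $\phi_u,\dots,\phi_{v-1}$.
Call $c$ \emph{active} if $d_c\geq1$ and some $Q\in\Q$ satisfies
\begin{align}
h(Q)\geq L/(d_c+1)\quad\text{and}\quad|f(Q)-a_c|\leq2/d_c .
\label{eq:active}
\end{align}
Let $V$ be the collection of all $Z_c$ with $c$ inactive.
None of these objects depends on $t$.

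\begin{lemma}\label{lem:active}
We have $H(V)=o(n)$.
For every active cell, $h_c\leq2\bar h$ and the point $(h_c,a_c)$ is within distance $O(1/L)$ of $\R$.
\end{lemma}

Now let each joint $\gamma$ be intact with probability $e^{-r_\gamma t}$, independently of the other joints and of the messages, the input and the colors.
Let $S_t$ be the set of active cells all of whose joints are intact.
For a fixed set $S$ of cells put $g_j(S)=H(Z_S|W^j,V)$, and define
\begin{align*}
G_j(t)=E[g_j(S_t)].
\end{align*}
This finite model approximates the channel.

\begin{lemma}\label{lem:reduce}
For all $t$ and $j$, $\;|H(\Y_t|W^j)-G_j(t)|\leq O((1+t)n/L)+o(n)$.
\end{lemma}

If $d_c\geq1$, let $c^-$ and $c^+$ be the cells obtained from $c$ by dropping its last and its first chunk, respectively.
The \emph{load} of $c$ is
\begin{align*}
m_c=H(Z_c\,|\,Z_{c^-},Z_{c^+}).
\end{align*}
The cells containing any one joint carry a total load of at most about $\log n$ bits per row, whatever the input distribution.
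Summing over joints gives the budget.

\begin{lemma}\label{lem:budget}
We have $\sum_{c:\,d_c\geq1}m_c/h_c\leq n+o(n)$.
\end{lemma}

We next compute the derivative of $G_j$.
This function is a multilinear polynomial in the variables $z_\gamma=e^{-r_\gamma t}$.
Let $S^\gamma$ be the set of cells of $S$ that do not contain $\gamma$.
Since $S_t^\gamma=S_t$ when $\gamma$ is broken,
\begin{align}
-G_j'(t)=\sum_\gamma r_\gamma z_\gamma\frac{\partial G_j}{\partial z_\gamma}
=\sum_\gamma r_\gamma\,E\left[g_j(S_t)-g_j(S_t^\gamma)\right].
\label{eq:deriv}
\end{align}
Fix a total order $\prec$ on the cells in which shorter cells come first.
For $\gamma\in c$ and a fixed set $S$, define
\begin{align*}
S^{\gamma,c}=\{c'\in S:\gamma\notin c'\text{ or }c'\prec c\},\qquad
w_j(S,\gamma,c)=H(Z_c\,|\,Z_{S^{\gamma,c}},W^j,V).
\end{align*}
The chain rule gives $g_j(S)-g_j(S^\gamma)=\sum_{c\in S:\,\gamma\in c}w_j(S,\gamma,c)$.
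An active cell belongs to $S_t$ with probability $e^{-\rho_ct}$, so \eqref{eq:deriv} becomes
\begin{align}
-G_j'(t)=\sum_{c\text{ active}}\rho_ce^{-\rho_ct}\psi_{c,j}(t),\qquad
\psi_{c,j}(t)=\sum_{\gamma\in c}\frac{r_\gamma}{\rho_c}\,E\left[w_j(S_t,\gamma,c)\,\middle|\,c\in S_t\right].
\label{eq:exit}
\end{align}
The weights $r_\gamma/\rho_c$ sum to one and do not depend on $t$.
The functions $\psi_{c,j}$ have three properties.
\begin{enumerate}
\item[(i)] $0\leq\psi_{c,j}\leq m_c$.
Indeed, if $c\in S_t$, then each of $c^-$ and $c^+$ is either inactive, and so recorded in $V$, or a member of $S_t$ that precedes $c$.
\item[(ii)] $\psi_{c,j}(t)$ is nonincreasing in $j$, because conditioning reduces entropy.
\item[(iii)] $\psi_{c,j}(t)$ is nondecreasing in $t$.
Given $c\in S_t$, the joints of $c$ are intact and the other joints keep their original product distribution.
These conditional distributions can be coupled so that $S_t$ shrinks as $t$ grows.
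Then $S_t^{\gamma,c}$ shrinks too, and $w_j(S_t,\gamma,c)$ can only increase.
\end{enumerate}

Since every $\rho_c$ is positive, $G_j(t)\to0$ as $t\to\infty$.
Integrate \eqref{eq:exit} over $[t,\infty)$, omitting the cells with $m_c=0$.
In the term of $c$, change the variable of integration from $s$ to $x=h_ce^{-\rho_cs}=C_{h_c,a_c}(s)$.
This gives
\begin{align*}
G_j(t)=\sum_{c\text{ active}}\frac{m_c}{h_c}\int_0^{C_{h_c,a_c}(t)}p_{c,j}(x)\,dx,
\qquad p_{c,j}(x)=\frac1{m_c}\,\psi_{c,j}\!\left(\frac{\ln(h_c/x)}{\rho_c}\right).
\end{align*}
By (i)--(iii), $p_{c,j}(x)$ lies in $[0,1]$ and is nonincreasing in both $x$ and $j$.
Let $\xi$ be uniform on $[0,1]$, and let $\theta_{c,j}$ be the length of the initial interval $\{x\in(0,h_c]:p_{c,j}(x)>\xi\}$.
Then $h_c\geq\theta_{c,0}\geq\dots\geq\theta_{c,J}\geq0$, and Fubini's theorem yields
\begin{align}
\frac{G_j(t)}{n}=\sum_{c\text{ active}}\frac{m_c}{nh_c}\,E\left[\min\{\theta_{c,j},C_{h_c,a_c}(t)\}\right]
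=\int\min\{\theta_j,C_{h,a}(t)\}\,d\mu_{L,n}.
\label{eq:mixture}
\end{align}
Here $\mu_{L,n}$ is the sum of the distributions of the vectors $(h_c,a_c,\theta_{c,0},\dots,\theta_{c,J})$, with weights $m_c/(nh_c)$.
By Lemma~\ref{lem:budget}, its total mass is at most $1+o(1)$.

It remains to pass to the limit.
All these measures live on the compact set $\{0\leq\theta_J\leq\dots\leq\theta_0\leq h\leq2\bar h,\ 0\leq a\leq2\}$, on which the integrand in \eqref{eq:mixture} is continuous.
By a diagonal argument, any sequence of block lengths has a subsequence along which $\mu_{L,n}$ converges weakly to some $\mu_L$ for every $L$.
Along this subsequence, Lemma~\ref{lem:reduce} gives
\begin{align*}
\limsup_n\left|\frac{H(\Y_t|W^j)}{n}-\int\min\{\theta_j,C_{h,a}(t)\}\,d\mu_L\right|\leq O((1+t)/L)
\end{align*}
for all $t$ and $j$.
Let $\mu$ be a weak limit point of $\mu_L$ as $L\to\infty$.
It has mass at most $1$, and by Lemma~\ref{lem:active} it is supported on $(h,a)\in\R$.
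Placing any missing mass at an admissible point with $\theta_0=0$ does not change the integrals.
The resulting distribution satisfies \eqref{eq:main}, which proves Theorem~\ref{thm:main}(a).

\section{Achievability via Random Coding}
\label{sec:ach}

We use nested random codebooks with private randomness, as in wiretap coding \cite{Wyner}.
The decoder is a variant of the one in \cite{SV20}, and the entropy bound uses the multiset count of \cite{HSRT,SV20}.
To control both entropy and fragility, we build the codewords from a dictionary.

\begin{lemma}\label{lem:dict}
For $(h,a)\in\R$, there are sets $\D_k\subseteq\A^k$ such that, as $k\to\infty$, $\frac1k\log|\D_k|\to h$ and the average of $f$ over the bonds of a word of $\D_k$ tends to $a$, uniformly over the words.
\end{lemma}

Fix $(h,a)\in\R$ with $h>0$, a number $\lambda\in(0,1]$, and $k=\lfloor\sqrt{\log n}\rfloor$.
A \emph{section} is a stretch of $n'=k\lfloor\lambda n/k\rfloor$ input symbols filled with words of $\D_k$.
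Let $\Y'_t$ be the multiset of its fragments at age $t$ when it is also cut at both ends.
Give each string $y$ the \emph{score}
\begin{align*}
\sigma(y)=(h|y|-\log n)^+,
\end{align*}
where $|y|$ is its length.

\begin{lemma}\label{lem:score}
Uniformly over the contents of the section, $\frac1{n'}\sum_{y\in\Y'_t}\sigma(y)\to C_{h,a}(t)$ in mean.
\end{lemma}

\begin{lemma}\label{lem:upper}
Uniformly over the distribution of the contents of the section, $H(\Y'_t)\leq n'C_{h,a}(t)+o(n)$.
\end{lemma}

In a \emph{random codebook} for the section, all dictionary words of all codewords are drawn independently and uniformly.

\begin{lemma}\label{lem:decode}
Suppose that the section holds a uniformly chosen codeword from a random codebook of size at most $2^{n'R}$, where $R<C_{h,a}(t)$.
Suppose also that the rest of the input is independent of this codebook and this choice.
Then the index of the codeword can be decoded with vanishing error probability from $\Y'_t$, and also from the full output $\Y_t$.
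\end{lemma}

Let $h\geq\theta_0\geq\dots\geq\theta_J\geq0$ be constants.
Index a random codebook by $\lfloor n'\theta_0\rfloor$ uniform bits.
Assign the bits in positions $\lfloor n'\theta_j\rfloor+1$ through $\lfloor n'\theta_{j-1}\rfloor$ to $W_j$, and keep the first $\lfloor n'\theta_J\rfloor$ bits as private randomness.
Given $W^j$, only $\lfloor n'\theta_j\rfloor$ bits are unknown.
By Lemma~\ref{lem:upper}, and since the tears have conditional entropy $o(n)$, every codebook satisfies
\begin{align*}
H(\Y'_t|W^j)\leq n'\min\{\theta_j,C_{h,a}(t)\}+o(n).
\end{align*}
For a lower bound, take $0<R<\min\{\theta_j,C_{h,a}(t)\}$ and reveal all but the first $\lfloor n'R\rfloor$ bits.
The revealed bits include $W^j$.
Lemma~\ref{lem:decode} and Fano's inequality show that the average of $H(\Y'_t|W^j)$ over codebooks is at least $n'R-o(n)$.
The two bounds imply that
\begin{align}
\tfrac1{n'}H(\Y'_t|W^j)\to\min\{\theta_j,C_{h,a}(t)\}
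\label{eq:section}
\end{align}
in probability over the codebook.

Next suppose that the admissible vector takes finitely many values.
For each value, use a section whose relative length $\lambda$ is the probability of that value, with its own codebook and its own bits.
Let $W_j$ collect the bits assigned to it in all sections.
Sections with $h=0$ and leftover positions are filled with a fixed symbol.
The output $\Y_t$ is at distance $\delta=o(n)$ from the tuple of section outputs.
Indeed, one needs only to add or remove a bounded number of cuts and to name the section of each fragment, and the expected number of fragments is at most $1+tn/\log n$.
The sections are independent, so their conditional entropies add, and \eqref{eq:main} holds in probability over the codebooks.

Finally, any admissible distribution is a weak limit of finitely supported ones.
A diagonal choice of the approximation and of the codebooks gives one encoder satisfying \eqref{eq:main} for all $j$ and all rational $t$.
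By \eqref{eq:lip} and the continuity of the limit in $t$, it does so for all $t\geq0$.
This proves Theorem~\ref{thm:main}(b).

\section{Lifetimes and Erasures}
\label{sec:cons}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Take an encoder achieving $(R_1,\dots,R_J)$ and apply Theorem~\ref{thm:main}(a).
Along the subsequence, its information curves are
\begin{align*}
F_j(t)=E\left[\min\{\theta_{j-1},C_{h,a}(t)\}-\min\{\theta_j,C_{h,a}(t)\}\right].
\end{align*}
The quantity in brackets is at most $\theta_{j-1}-\theta_j$, with equality at $t=0$.
We have $F_j(0)\leq R_j$, while Fano's inequality gives $F_j(t_j)=R_j$.
Hence $R_j=E[\theta_{j-1}-\theta_j]$, and at $t=t_j$ the quantity in brackets equals $\theta_{j-1}-\theta_j$ almost surely.
If $s_j<\infty$, then \eqref{eq:secrecy} and the independence of the messages give $F_j(s_j)=0$.

Say that a realization \emph{uses} $j$ if $\theta_{j-1}>\theta_j$.
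We have shown that, almost surely, every used $j$ satisfies
\begin{align*}
C_{h,a}(s_j)\leq\theta_j<\theta_{j-1}\leq C_{h,a}(t_j).
\end{align*}
Let $i$ and $l$ be the first and last used indices.
For every used $j$ we have $t_i\geq t_j$ and $s_l\leq s_j$, so
\begin{align*}
\theta_0-\theta_J=\theta_{i-1}-\theta_l\leq C_{h,a}(t_i)-C_{h,a}(s_l)\leq C_{h,a}(t_j)-C_{h,a}(s_j)\leq C(t_j,s_j).
\end{align*}
Set $\lambda_j=E[(\theta_{j-1}-\theta_j)/(\theta_0-\theta_J)]$, with $0/0=0$.
Then $\sum_j\lambda_j\leq1$ and $R_j\leq\lambda_jC(t_j,s_j)$.

For achievability, give each message with $\lambda_jC(t_j,s_j)>0$ its own section of relative length $\lambda_j$.
Use a pair $(h,a)$ attaining $C(t_j,s_j)$ and, for small $\ep>0$, the constants
\begin{align*}
\theta_0=\dots=\theta_{j-1}=C_{h,a}(t_j)-\ep,\qquad\theta_j=\dots=\theta_J=C_{h,a}(s_j).
\end{align*}
Then $W_j$ has rate $\lambda_j(C(t_j,s_j)-\ep)$ and is decodable at age $t_j$ by Lemma~\ref{lem:decode}.
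As in Section~\ref{sec:ach}, the left side of \eqref{eq:secrecy} is within $o(n)$ of $I(W_j;\Y'_{s_j})$ for this section, which is $o(n)$ by \eqref{eq:section}.
Both conclusions hold in probability over the codebooks, so some sequence of codebooks meets all requirements.

For the standard channel, $\R=[0,1]\times\{1\}$.
The derivative of $he^{-t/h}$ in $h$ is $(1+t/h)e^{-t/h}$, which is positive and decreasing in $t$.
So $h=1$ is optimal and $C(t,s)=e^{-t}-e^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bec}]
The curves \eqref{eq:bec} are attainable by Theorem~\ref{thm:main}(b) with $h=a=1$.
Conversely, put $q=e^{-t}$.
By Theorem~\ref{thm:main}(a), attainable curves have the form $F_j(t)=\Delta_j(q)-\Delta_{j-1}(q)$, where
\begin{align*}
\Delta_j(q)=E\left[(hq^{1/h}-\theta_j)^+\right]=\int_0^qP_j(x)\,dx,\qquad
P_j(x)=E\left[x^{1/h-1}\1\{hx^{1/h}>\theta_j\}\right],
\end{align*}
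and realizations with $h=0$ contribute zero.
Because $h\leq1$, the function $P_j(x)$ lies in $[0,1]$ and is nondecreasing in both $x$ and $j$.
Let $\xi$ be uniform on $[0,1]$ and let $\eta_j$ be the length of $\{x\in(0,1]:P_j(x)\leq\xi\}$.
Then $1\geq\eta_0\geq\dots\geq\eta_J\geq0$ and $\Delta_j(q)=E[(q-\eta_j)^+]=q-E[\min\{\eta_j,q\}]$.
This gives \eqref{eq:bec}.

The argument for the erasure channel is standard.
Let $S$ be the set of unerased positions, each present with probability $q$, and put $\Phi_j(q)=H(X_S|S,W^j)/n$.
The normalized information about $W_j$ given $W^{j-1}$ is $\Phi_{j-1}-\Phi_j$.
As in \cite{AKtB},
\begin{align*}
\Phi_j'(q)=\frac1n\sum_{i=1}^nH\left(X_i\,\middle|\,X_{S\setminus\{i\}},S\setminus\{i\},W^j\right).
\end{align*}
This derivative lies in $[0,1]$ and is nonincreasing in $q$ and $j$.
The construction preceding \eqref{eq:mixture} therefore gives $\Phi_j(q)=E[\min\{\eta_j,q\}]$ with ordered $\eta_j\in[0,1]$, and a weak limit point gives \eqref{eq:bec}.

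In the other direction, use the nested codebooks of Section~\ref{sec:ach} with uniform binary codewords and $\theta_j=\eta_j$.
In each section, $H(X_S|S,W^j)\leq n'\min\{\eta_j,q\}$.
Random codes achieve the erasure capacity $q$, so Fano's inequality gives a matching lower bound.
Concatenation and the diagonal argument apply as before.
\end{proof}

\section{Proofs of Lemmas}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
Let $c$ be inactive and write $d=d_c$.
We count the strings that can appear in $Z_c$.
If $d=0$, there are at most $|\A|^b\leq n$.
If $d\geq1$, such a string has length $\ell=(d+1)b$.
Let $Q\in\Q$ be the empirical distribution of its $\ell$ cyclically adjacent pairs.
The first $db$ pairs have average fragility within $1/T$ of $a_c$, and the other $b$ pairs move the average by at most $1/(d+1)$.
As $d<T$, we get $|f(Q)-a_c|\leq2/d$.
Since $c$ is inactive, $h(Q)<L/(d+1)$, and so $2^{\ell h(Q)}\leq n$.

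Under the Markov chain defined by $Q$, started at the correct first symbol, each string with this empirical distribution has probability at least $2^{-\ell h(Q)}$.
There are thus at most $|\A|n$ such strings for each $Q$, and at most $B=|\A|n(\ell+1)^{|\A|^2}$ in total.
This bound also covers $d=0$.
The multiset $Z_c$ has at most $K$ elements, so
\begin{align*}
H(Z_c)\leq\log\binom{B+K}{K}\leq K\log\left(e(1+B/K)\right).
\end{align*}
For fixed $L$, $K$ is of order $n/\log n$ and $B/K$ is at most a power of $\log n$, so this is $o(n)$.
The number of cells does not depend on $n$, and hence $H(V)=o(n)$.

Now let $c$ be active, with $Q$ as in \eqref{eq:active}.
Then $d\geq(d+1)/2\geq L/(2\bar h)$, so $h_c\leq2\bar h$.
The point $(L/(d+1),f(Q))$ lies in $\R$.
Its coordinates differ from $h_c$ and $a_c$ by at most $\bar h/d$ and $2/d$, both of which are $O(1/L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
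We modify the output in four steps and bound the distance $\delta$ at each step.

\emph{Step 1: separating the rows.}
Let $\Y^{(1)}$ be obtained from $\Y_t$ by cutting at the end of every row and discarding the remainder of the input.
This adds at most $K$ cuts, and the discarded fragments can be listed with $O(Tb)$ bits.
Hence $\delta(\Y_t,\Y^{(1)})\leq O(K\log n)+o(n)=O(n/L)+o(n)$.

\emph{Step 2: rounding the cuts.}
Move every cut to the right, to the end of the chunk containing the symbol before it, and call the resulting multiset $\Y^{(2)}$.
Each fragment of $\Y^{(1)}$ gains fewer than $b$ symbols at its end and then loses fewer than $b$ at its beginning.
It may vanish, but only if it had fewer than $b$ symbols.
To describe either multiset given the other, go through the given fragments in lexicographic order and specify these changes.
When describing $\Y^{(1)}$, also list the vanished fragments in full.
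No fragment has to be named, so this takes $O(b)$ bits per fragment of $\Y^{(1)}$.
There are on average at most $K+tn/\log n$ of them, and therefore $\delta(\Y^{(1)},\Y^{(2)})\leq O((1+t)n/L)$.

\emph{Step 3: cutting by bundles.}
Let $\pi$ record which joints are intact.
Let $\Y^{(3)}$ be obtained by cutting every row at the broken joints of its bundle.
We couple $\Y^{(2)}$ and $\Y^{(3)}$ conditionally on $(W^J,X^n,\pi)$, where $\pi$ is independent of $(W^J,X^n)$.

A row has a cut pattern in $\{0,1\}^{T-1}$.
Let $\nu_\phi$ be the distribution of the pattern of a bundle with profile $\phi$.
In $\Y^{(2)}$, the patterns of the rows are conditionally independent and have independent coordinates.
In a row with profile $\phi$, boundary $u$ is uncut with probability $\exp(-t\bar f_ub/\log n)$, where the average fragility $\bar f_u$ is within $1/T$ of $\phi_u$.
This probability is within $t/(TL)+o(1)$ of $e^{-t\phi_u/L}$.
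Summing over $u$, the distribution of the pattern is within total variation distance $t/L+o(1)$ of $\nu_\phi$.

In $\Y^{(3)}$, the patterns of the rows are also conditionally independent, because the colors are.
A row with profile $\phi$ draws its pattern from the empirical distribution $\hat\nu_\phi$ of the patterns of the $N$ bundles with that profile.
By the Cauchy--Schwarz inequality, the expected total variation distance between $\hat\nu_\phi$ and $\nu_\phi$ is at most
\begin{align*}
\tfrac12\sum_{\omega\in\{0,1\}^{T-1}}\sqrt{\nu_\phi(\omega)/N}\leq\sqrt{2^T/N}=1/L .
\end{align*}
Couple the two patterns maximally in each row, independently across rows.
Then draw the actual tears and the colors from their conditional distributions given these patterns.
This preserves the distribution of $(W^J,X^n,\Y_t)$, as well as the joint distribution of $W^J$, $X^n$, $\pi$ and the colors.
On average, the patterns differ in at most $K((1+t)/L+o(1))$ rows.
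Listing the contents and both patterns of these rows, with $O(Tb)$ bits each, converts either multiset into the other.
Thus $\delta(\Y^{(2)},\Y^{(3)})\leq O((1+t)n/L)+o(n)$.

\emph{Step 4: labeling the fragments.}
The triple $(\pi,V,Z_{S_t})$ determines $\Y^{(3)}$, which is the union of the $Z_c$ over the maximal intact cells.
Conversely, the triple is determined by $\Y^{(3)}$ together with $\pi$, $V$ and the cell of each fragment, because each $Z_c$ determines the multisets of all its subcells.
There are at most $KT=o(n)$ fragments, the numbers of cells and joints do not depend on $n$, and $H(V)=o(n)$.
So this step costs $o(n)$.

Finally, $H(\pi,V,Z_{S_t}|W^j)=H(Z_{S_t}|\pi,V,W^j)+o(n)$.
The first term on the right equals $G_j(t)$, since $\pi$ is independent of the messages and of all the $Z_c$ jointly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix a bundle $\beta$ and let $\kappa$ be its random number of rows.
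When $\kappa\geq1$, let $A_1,\dots,A_T$ be the chunks of a uniformly chosen row of $\beta$, and let $\hat I$ denote mutual information under this empirical distribution.
Its values are functions of $X^n$ and the colors.
When $\kappa=0$, set $\hat I=0$.

Consider $c=(\beta,[u,v])$ with $u<v$.
Write each string of $Z_c$ as $xyz$, where $x$ and $z$ are single chunks and $y$ may be empty.
Let $\kappa_{xyz}$ be its multiplicity, and let $\kappa_{xy}$, $\kappa_{yz}$ and $\kappa_y$ be the marginal counts.
Given $Z_{c^-}$ and $Z_{c^+}$, one can guess $Z_c$ as follows.
For each $y$, match the $\kappa_y$ strings of the form $xy$ uniformly at random with the $\kappa_y$ strings of the form $yz$.
The guess is correct with the hypergeometric probability
\begin{align*}
P=\prod_y\frac{\prod_x\kappa_{xy}!\,\prod_z\kappa_{yz}!}{\kappa_y!\,\prod_{x,z}\kappa_{xyz}!}.
\end{align*}
Using $(i/e)^i\leq i!\leq i^i$, we obtain
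\begin{align*}
-\log P&\leq\sum_y\kappa_y\log\kappa_y+\sum_{x,y,z}\kappa_{xyz}\log\kappa_{xyz}
-\sum_{x,y}\kappa_{xy}\log\kappa_{xy}-\sum_{y,z}\kappa_{yz}\log\kappa_{yz}+2\kappa\log e\\
&=\kappa\,\hat I(A_u;A_v\,|\,A_{u+1},\dots,A_{v-1})+2\kappa\log e .
\end{align*}
The guess defines a conditional distribution for $Z_c$ given $(Z_{c^-},Z_{c^+})$.
Entropy is at most cross-entropy, so $m_c\leq E[-\log P]$.

Now fix a joint $\gamma=(\beta,i)$.
Applying the chain rule outward from this joint, on both sides, gives
\begin{align*}
\sum_{u\leq i<v}\hat I(A_u;A_v\,|\,A_{u+1},\dots,A_{v-1})=\hat I(A_1,\dots,A_i;A_{i+1},\dots,A_T)\leq\log n,
\end{align*}
since the empirical distribution has at most $n$ atoms.
At most $T^2$ cells contain $\gamma$, and therefore
\begin{align*}
\sum_{c:\,\gamma\in c}m_c\leq E[\kappa]\left(\log n+2T^2\log e\right).
\end{align*}
Sum this over all joints.
Each cell is counted $d_c$ times and the bundle sizes add up to $K$, so
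\begin{align*}
\sum_cd_cm_c\leq TK\left(\log n+2T^2\log e\right)\leq\frac nb\left(\log n+2T^2\log e\right)=Ln+o(n).
\end{align*}
The lemma follows because $1/h_c=d_c/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Choose $Q\in\Q$ with $h(Q)\geq h$ and $f(Q)=a$, and let $\ep>0$.
Mixing $Q$ with a small multiple of the uniform distribution gives a strictly positive $Q'\in\Q$ with $h(Q')>h-\ep$ and $|f(Q')-a|<\ep$.
The Markov chain defined by $Q'$ is ergodic.
For large $k$, its typical set contains at least $2^{k(h-2\ep)}$ words of length $k$ whose average fragility is within $2\ep$ of $a$.
Let $\ep\to0$ slowly with $k$, and keep at most $\lceil2^{kh}\rceil$ of these words.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $w=\lceil(\log n)/h\rceil$, and let $\Lambda$ count the windows of $w$ consecutive bonds of the section that are entirely intact.
A fragment $y$ contains $(|y|-w)^+$ such windows, and $|\sigma(y)-h(|y|-w)^+|\leq h$.
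The expected number of fragments is $o(n)$, so it suffices to show that $\Lambda/n'\to e^{-ta/h}$ in mean.

Since $k\to\infty$ and $k=o(w)$, the sum of $f$ over any window is $w(a+o(1))$, uniformly over windows and contents.
Each window is thus intact with probability $e^{-ta/h}+o(1)$.
Disjoint windows are independent, so ${\rm Var}(\Lambda)\leq2wn'=o(n^2)$.
The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Put $h_n=\frac1k\log|\D_k|$.
A fragment of length $\ell$ is determined by its offset and by at most $\ell/k+2$ dictionary words.
Given $\ell$, it can therefore be represented by a binary string of a fixed length $h_n\ell+O(k)$.
Call the first $\lfloor\log n\rfloor$ bits its head, padding with zeros if necessary, and call the rest its tail.

To describe $\Y'_t$, give the number $M$ of fragments and the multiset of their heads.
Then, with the fragments sorted by head, give their lengths and their tails.
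The heads and the lengths each have at most $\binom{n+M}{M}$ possibilities.
The tails have total length at most $\sum_y\sigma(y)+|h_n-h|n+O(kM)$.
Hence
\begin{align*}
H(\Y'_t)\leq E\Big[\sum_{y\in\Y'_t}\sigma(y)\Big]+2E\left[M\log\left(e(1+n/M)\right)\right]+O(kE[M])+o(n).
\end{align*}
We have $E[M]\leq1+tn/\log n$, and $x\log(e(1+n/x))$ is increasing and concave in $x$.
So the second and third terms are $o(n)$, and Lemma~\ref{lem:score} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Choose $R'$ with $R<R'<C_{h,a}(t)$.
The decoder makes up to two extra cuts in the received fragments, in all possible ways.
It accepts a codeword if, for some choice of these cuts, the codeword contains as disjoint substrings a subcollection of the fragments with positive scores adding up to at least $n'R'$.
The extra cuts can be placed at the ends of the section.
By Lemma~\ref{lem:score}, the true codeword is therefore accepted with probability tending to one.

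By Markov's inequality, the number $M$ of received fragments is at most $n/(\log n)^{3/4}$ with probability tending to one.
Condition on such an output, so that $kM=o(n)$.
Every wrong codeword is independent of this output.
Fix the extra cuts and a subcollection $y_1,\dots,y_m$ as above.
There are at most $n^m$ disjoint placements of these strings, and each one completely determines at least $\sum_i(|y_i|/k-2)$ dictionary words.
With $h_n=\frac1k\log|\D_k|$, a wrong codeword matches some placement with probability at most
\begin{align*}
n^m\,2^{-h_n\sum_i(|y_i|-2k)}\leq2^{-\sum_i\sigma(y_i)+|h_n-h|n+2h_nkm}\leq2^{-n'R'+o(n)} .
\end{align*}
There are at most $(n+1)^22^{M+2}=2^{o(n)}$ choices of the cuts and the subcollection.
By the union bound, some wrong codeword is accepted with probability at most $2^{-n'(R'-R)+o(n)}$, which tends to zero.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

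\bibitem{SV20}
I.~Shomorony and A.~Vahid, ``Communicating over the torn-paper channel,'' arXiv:2005.12895, 2020.

\bibitem{SV21}
I.~Shomorony and A.~Vahid, ``Torn-paper coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, 2021.

\bibitem{Briggs}
A.~W. Briggs \emph{et al.}, ``Patterns of damage in genomic DNA sequences from a Neandertal,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~104, no.~37, 2007.

\bibitem{Poptsova}
M.~S. Poptsova \emph{et al.}, ``Non-random DNA fragmentation in next-generation sequencing,'' \emph{Scientific Reports}, vol.~4, 2014.

\bibitem{RVS}
A.~N. Ravi, A.~Vahid, and I.~Shomorony, ``Recovering a message from an incomplete set of noisy fragments,'' arXiv:2407.05544, 2024.

\bibitem{LRnoisy}
J.~Liu and N.~Raviv, ``The capacity of the noisy torn paper channel and the noisy shuffling channel,'' arXiv:2610.19300, 2026.

\bibitem{LRcodes}
J.~Liu and N.~Raviv, ``Capacity achieving torn paper codes,'' arXiv:2609.00522, 2026.

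\bibitem{XW}
R.~Xu and L.~Wang, ``Achieving torn-paper channel capacity with successive revelation,'' arXiv:2608.24506, 2026.

\bibitem{BMYY}
D.~Bar-Lev, S.~Marcovich, E.~Yaakobi, and Y.~Yehezkeally, ``Adversarial torn-paper codes,'' arXiv:2201.11150, 2022.

\bibitem{PET}
A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{FHKP}
O.~Farr\`as, T.~Hansen, T.~Kaced, and C.~Padr\'o, ``Optimal non-perfect uniform secret sharing schemes,'' in \emph{Proc. CRYPTO}, LNCS 8617, pp.~217--234, 2014.

\bibitem{AKtB}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.

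\bibitem{HSRT}
R.~Heckel, I.~Shomorony, K.~Ramchandran, and D.~N.~C. Tse, ``Fundamental limits of DNA storage systems,'' arXiv:1705.04732, 2017.

\end{thebibliography}
}

\end{document}
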